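# Buffered Divide and Conquer: The Memory Cost of One-Pass Change Point Localization in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast, rate-optimal methods for high-dimensional change point localization typically find each change roughly and then return to the data around it. We determine, up to logarithmic factors, what is lost when the data are read once and only $M$ bits are kept. Consider the $p$-dimensional Gaussian mean model with noise level $\sigma$, sufficiently separated change points, and $s$-sparse jumps of size at least $\kappa$, where $\kappa^2\lesssim\sigma^2\min\{1,s/\log (ep)\}$. The best achievable localization error is
$$\frac{\sigma^2}{\kappa^2}\,\max\left\{1,\ \frac pM,\ \sqrt{\frac pM\min\Big\{s,\frac{p}{\sqrt{M\wedge p}}\Big\}}\right\}.$$
The offline rate $\sigma^2/\kappa^2$ therefore costs about $p\min\{s,\sqrt p\}$ bits, however long the segments are. In contrast, about $p$ bits suffice to count the changes and, if their number is bounded, to reach the offline rate in two passes. The lower bound holds for every algorithm, without complexity assumptions. The upper bound is attained by an almost linear time algorithm that takes $s,\kappa,\sigma$ as inputs and allows any number of change points.

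The upper bound extends to well-conditioned Gaussian regression with bounded coefficients and noise, and to well-conditioned Gaussian graphical models, with $p$ replaced by the number $d$ of parameters. In these two models we prove the matching lower bound for $\kappa^2\lesssim 1/(d\log (ed))$.

## 1 Introduction

Change point analysis is often applied to sequences that are both long and high-dimensional, so computational cost matters alongside accuracy. Li, Wang and Rinaldo (2023) showed that the two can be reconciled as far as running time is concerned. Their procedure, DCDP, finds the changes on a coarse grid in a *divide* step, and then sharpens each estimate in a *conquer* step. For boundedly many well-separated changes, it reaches the optimal error $\sigma^2/\kappa^2$ in time almost linear in the sample size.

The two steps use the data differently. The divide step needs only sums over grid cells, whereas the conquer step goes back to the individual observations near each change. We ask whether this return to the data is necessary, and how much must be remembered if it is impossible.

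We observe independent $Z_1,\dots,Z_n$. Their distribution is constant on each segment $(\eta_k,\eta_{k+1}]$, where $0=\eta_0<\eta_1<\dots<\eta_K<\eta_{K+1}=n$, and every segment has length at least $\Delta$. At each change point, a $d$-dimensional parameter moves in at most $s$ coordinates and by at least $\kappa$ in norm.

An **$M$-bit one-pass algorithm** keeps a state $S_t\in\{0,1\}^M$, updates it by
$$S_t=f_t(S_{t-1},Z_t,\omega),$$
and computes its answer from $(S_n,\omega)$. Here $\omega$ is a random seed that is independent of the data and is not charged to memory. The maps $f_t$ are arbitrary measurable functions and may depend on $n,d,s,\kappa,\Delta$ and the noise level $\sigma$.

We show that limited memory multiplies the optimal localization error by
$$\rho(M;d,s)=\max\left\{1,\ \frac dM,\ \sqrt{\frac dM\min\Big\{s,\frac{d}{\sqrt{M\wedge d}}\Big\}}\right\},\tag{1}$$
up to logarithmic factors and under the conditions on jump size and spacing in Section 3. This factor has five regimes.

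| Memory | $\rho(M;d,s)$ |
|---|---|
| $M\le d/s$ | $d/M$ |
| $d/s\le M\le ds$ if $s\le\sqrt d$; $\ d/s\le M\le (d/s)^2$ if $s>\sqrt d$ | $\sqrt{ds/M}$ |
| $(d/s)^2\le M\le d$, with $s>\sqrt d$ | $d/M^{3/4}$ |
| $d\le M\le d^{3/2}$, with $s>\sqrt d$ | $d^{3/4}/M^{1/2}$ |
| $M\ge d\min\{s,\sqrt d\}$ | $1$ |

For example, take dense changes in a $p$-dimensional Gaussian mean. A one-pass method that stores polylogarithmically many $p$-vectors, at logarithmic precision, loses a factor of about $p^{1/4}$. Removing this loss takes about $p^{3/2}$ bits. Longer segments do not help, because the loss occurs shortly after the change, before its direction can be recognized.

**Structure of the paper.** Section 2 presents the algorithm. Section 3 states the upper and lower bounds for means, regression coefficients and precision matrices. Section 4 discusses limitations. The proofs are in the Appendix.

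**Relevant literature.** For the offline rate $\sigma^2/\kappa^2$ and its optimality, see Wang and Samworth (2018), Verzelen et al. (2023) and Li, Wang and Rinaldo (2023). Up to logarithms, a mean change becomes detectable after $\sigma^2\min\{s,\sqrt p\}/\kappa^2$ observations (Liu, Gao and Samworth, 2021; Pilliat, Carpentier and Verzelen, 2023). Work on computation in the offline problem has concentrated on running time and on the number of model fits (Qian, Wang and Zou, 2025).

The closest algorithms come from online detection. Chen, Wang and Samworth (2022) detect a mean change while storing $O(p^2\log(ep))$ numbers, and the grid method of Moen (2025) stores $O(p\log n)$. Chen, Wang and Samworth (2024) construct an online confidence interval for the location. It uses $O(p^2\log(ep))$ storage, allows arbitrary cross-sectional correlation, and has length of order $\sigma^2s/\kappa^2$ up to logarithms. We are not aware of an earlier lower bound showing that localization needs memory superlinear in the dimension.

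Memory lower bounds for i.i.d. streams include those of Shamir (2014), Raz (2016), Diakonikolas et al. (2019) and Garg et al. (2026). These trade memory against sample size, while our bound holds for arbitrarily large $n$ and $\Delta$. Our proof uses several known ideas:

- tensorized strong data processing inequalities (Ahlswede and Gács, 1976), as applied to statistics by Braverman et al. (2016) and Hadar et al. (2019);
- step-by-step control of the information in the state, as in Diakonikolas et al. (2019);
- a chain rule for the Hellinger distance in the spirit of Jayram (2009);
- the averaging argument behind lower bounds for the index problem (see Kremer, Nisan and Ron, 1999).

The new step is a resampling argument. It lets us give the exact jump vector to the estimator while analyzing all candidate locations under one distribution.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We assume $n\ge3$ and put $\ell=\log(ed)$. The norm $\|v\|_{(s)}$ is the Euclidean norm of the $s$ largest entries of $v$ in absolute value, and $\bar Y_A$ is the average of $Y_t$ over $t\in A$. We use $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms (Vershynin, 2018). Total variation, relative entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $I$, and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. The law of $V$ under $P$ is $P^V$. Finally,
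$$\rho=\rho(M;d,s),\qquad \rho_-=\rho(M;d,s/\ell),\qquad\text{so that}\quad \rho/\sqrt\ell\le\rho_-\le\rho .$$

## 2 Methodology

Our algorithm, *buffered divide and conquer* (BDC), works with feature vectors $Y_t=\phi(Z_t)\in\mathbb R^d$ whose mean jumps at the change points. The divide step raises an alarm soon after each change and freezes a buffer of recent block sums. The conquer step waits until the direction of the jump has been learned from later data, and then reads the location off the buffer.

Rescale so that $\sigma=1$. Let $L\ge\log(nd)$ and $\tau=\min\{s,\sqrt d\}$. For a resolution $r\in[1,\sqrt\tau]$ and a large constant $C_1$, put
$$b=\lceil C_1r^2/\kappa^2\rceil,\qquad J=\lceil L\tau/r^2\rceil,\qquad w=Jb,\qquad N=5\lceil s/\tau\rceil w.\tag{2}$$
Starting from time $0$, we cut time into *blocks* of length $b$, *cells* of length $w$ and *epochs* of length $N$. Write $\bar Y_i$ for the average over the $i$-th cell, $((i-1)w,iw]$.

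> **Algorithm 1: BDC.**
>
> Round each coordinate of each $Y_t$ to an adjacent integer, independently and without bias. Keep the block sums of the current cell and the last five complete cells. Keep the sums of the current epoch and the last three complete epochs.
>
> *(Divide step)* At the end of each cell $i\ge5$, unless monitoring is suspended, form $D=\bar Y_i-\bar Y_{i-4}$ and $D'=\bar Y_{i-1}-\bar Y_{i-3}$. If $s\le\sqrt d$, raise an alarm when $\|D\|_\infty\ge\kappa/(2\sqrt s)$. If $s>\sqrt d$, raise an alarm when $\langle D,D'\rangle\ge\kappa^2/2$.
>
> *(Conquer step)* After an alarm at cell $i$, suspend monitoring and set $\mathcal I=((i-4)w,(i+1)w]$. At the end of cell $i+1$, copy the block sums of $\mathcal I$ and the sums of the last two epochs $A_1,A_2$ lying before $\mathcal I$. Collect the sums of the first two epochs $A_3,A_4$ lying after $\mathcal I$. Record the output of Algorithm 2, erase the copies, and resume monitoring.

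> **Algorithm 2: Local refinement by interpolation.**
>
> 1. Keep the $s$ largest entries of $\bar Y_{A_3}-\bar Y_{A_2}$ in absolute value, and normalize to obtain a unit vector $u$.
> 2. Put $\hat m_-=\langle u,\bar Y_{A_1}\rangle$, $\hat m_+=\langle u,\bar Y_{A_4}\rangle$ and $v_t=(\langle u,Y_t\rangle-\hat m_-)/(\hat m_+-\hat m_-)$.
> 3. Let $\hat t$ minimize $F(t)=\sum_{j\in\mathcal I,\,j\le t}(v_j-\tfrac12)$ over the block boundaries in the interior of $\mathcal I$.
> 4. Output the integer in $[\hat t-b,\hat t+b]$ nearest to $\hat t+b-\sum_{\hat t-b<j\le\hat t+b}v_j$.

Steps 3 and 4 use only block sums of the $v_t$, which the buffer provides. If a register overflows or a step is undefined, the output is arbitrary. Projection onto an independently estimated sparse direction follows Wang and Samworth (2018).

For $M\ge d$ we take $r=\rho$. For $M<d$ we first apply a random linear sketch, described in Appendix D.3.

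**Computational complexity.** BDC performs $O(nd)$ arithmetic operations and stores $O(Jd)$ integers of $O(L)$ bits each. Its memory is thus $O(d\tau L^2/r^2)$ bits. In all upper bounds, the list of recorded estimates takes a further $O(K\log n)$ bits, which we do not count.

**Statistical accuracy.** The variable $v_t$ is a noisy indicator that $t$ comes after the change. A block sum of the $v_t$ therefore counts the post-change observations in that block, with error of order $\sqrt b/\kappa$. So blocks of length $r^2/\kappa^2$ give error $r/\kappa^2$. This explains the square root in (1).

## 3 Main Results

We say that an algorithm **has accuracy $R$** if, for every distribution in the model, there is an event $\mathcal E$ of probability at least $1-2/n$ on which $\hat K=K$, and
$$\mathbb P\big(\mathcal E\cap\{|\hat\eta_k-\eta_k|>xR\}\big)\le e^{-x}\qquad\text{for all }k\le K\text{ and }x\ge1 .$$
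We say that it **errs by $R$** if, for some distribution in the model with $K=1$,
$$\mathbb P\big(\hat K\ne1\ \text{ or }\ |\hat\eta_1-\eta_1|\ge R\big)\ge1/4 .$$
For $n\ge20$, an algorithm with accuracy $R$ cannot err by more than $2R$.

The upper bounds hold in the following general setting.

**Assumption 1.** The vectors $Y_1,\dots,Y_n\in\mathbb R^d$ are independent, and their means $m_t$ are constant on segments of length at least $\Delta$. Every jump $\theta_k=m_{\eta_k+1}-m_{\eta_k}$ satisfies $\|\theta_k\|_{(s)}\ge\kappa$, where $1\le s\le d$ and $0<\kappa\le\sigma$. For all $t$ and all unit vectors $u$, we have $\|\langle u,Y_t-m_t\rangle\|_{\psi_1}\le\sigma$. Finally, $\|m_t\|_2\le\sigma e^L$ for a given $L\ge\log(nd)$.

The last condition serves only to bound the word length.

**Theorem 1.** *Suppose Assumption 1 holds, and let $M\ge 1$ be an integer.*

**(a)** *If $M\ge d$ and $\Delta\kappa^2\ge C\sigma^2sL$, then BDC has accuracy $C\rho\,\sigma^2/\kappa^2$. It uses one pass, $O(ML^2)$ bits and $O(nd)$ operations.*

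**(b)** *If $M<d$ and $\Delta\kappa^2\ge C\sigma^2(s+d/M)L^4$, then sketched BDC has accuracy $CL^4\rho\,\sigma^2/\kappa^2$. It uses one pass, $O(ML^4)$ bits and $O(ndL^2)$ operations.*

**(c)** *If $\Delta\kappa^2\ge C\sigma^2sL$, then a two-pass version of BDC has accuracy $C\sigma^2/\kappa^2$ and uses $O(dL^2+KsL)$ bits.*

The proof is in Appendix D. In the three models below we take $L=\log(nd)$.

### 3.1 Changes in means

**Assumption 2 (Mean model).** We have $Z_t\sim N(\mu_t,\sigma^2I_p)$ with $\|\mu_t\|_2\le\sigma np$, and segments have length at least $\Delta$. Each jump of $\mu_t$ has at most $s$ nonzero entries and Euclidean norm at least $\kappa$, where $\kappa\le\sigma$. We put $d=p$.

**Theorem 2.** *Under Assumption 2, the conclusions of Theorem 1 hold. Conversely, suppose that*
$$\kappa^2\le\sigma^2\min\{1,cs/\ell\},\qquad \Delta\kappa^2\ge\sigma^2(s+p/M),\qquad n\ge3\Delta .$$
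*Then every $M$-bit one-pass algorithm errs by $c\rho_-\,\sigma^2/\kappa^2$.*

The proof is in Appendix B.

**Remark 1 (Optimality).** Dividing $M$ by $A\ge1$ increases $\rho$ by a factor of at most $A$, so the upper and lower bounds agree up to powers of $L$. In the setting of the converse, accuracy $O(\sigma^2/\kappa^2)$ forces $\rho_-=O(1)$, and hence
$$M\gtrsim p\min\{s/\log(ep),\ \sqrt p\}.$$
By Theorem 1(a), $O(p\min\{s,\sqrt p\}L^2)$ bits suffice. For $s\ge\sqrt p\log(ep)$, the necessary amount is $\Omega(p^{3/2})$, with no logarithmic loss. By Theorem 1(c), a second pass reduces the requirement to $O(pL^2)$ when $K$ is bounded.

**Remark 2 (Why the lower bound holds).** For about $\tau\sigma^2/\kappa^2$ steps after a change, no algorithm can tell that it has occurred. The algorithm must therefore divide its memory among all parts of a window of that length. A stretch of length $r\sigma^2/\kappa^2$ receives about $Mr/\tau$ bits. Since the direction of the jump is still unknown, each bit carries only about $r/p$ units of information on whether that stretch precedes the change. Locating the change to this precision thus needs $Mr^2/(p\tau)\gtrsim1$. When $M<p$, the change can stay hidden for longer, which produces the remaining regimes.

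The hard instances have mean zero before the change and an $s$-sparse mean after it. They therefore belong to the mean model of Li, Wang and Rinaldo (2023).

### 3.2 Changes in regression coefficients

**Assumption 3 (Linear model).** We have $Z_t=(x_t,y_t)$ with $x_t\sim N(0,\Sigma)$ in $\mathbb R^p$ and $y_t=x_t^\top\beta_t+\epsilon_t$. The noise $\epsilon_t\sim N(0,\sigma_\epsilon^2)$ is independent of $x_t$. The eigenvalues of the unknown $\Sigma$ lie in $[1/2,2]$, $\sigma_\epsilon\le1$ and $\|\beta_t\|_2\le1$. Segments have length at least $\Delta$. Each jump of $\beta_t$ has at most $s$ nonzero entries and norm at least $\kappa$, where $\kappa\le1$. We put $d=p$ and $\sigma=1$.

**Theorem 3.** *Under Assumption 3, the conclusions of Theorem 1 hold. Conversely, suppose that*
$$\kappa^2\le c/(d\ell),\qquad\Delta\kappa^2\ge s+d/M,\qquad n\ge3\Delta .\tag{3}$$
*Then every $M$-bit one-pass algorithm errs by $c\rho_-/\kappa^2$.*

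The algorithm uses the features $y_tx_t$, as does the offline method of Cho, Kley and Li (2025). The coefficient vectors themselves need not be sparse.

### 3.3 Changes in precision matrices

**Assumption 4 (Gaussian graphical model).** We have $Z_t\sim N(0,\Omega_t^{-1})$ in $\mathbb R^p$, $p\ge2$, and the eigenvalues of $\Omega_t$ lie in $[1/2,2]$. Segments have length at least $\Delta$. Each jump of $\Omega_t$ has at most $s$ nonzero entries on or above the diagonal and Frobenius norm at least $\kappa$, where $\kappa\le1$. We put $d=p(p+1)/2$ and $\sigma=1$.

**Theorem 4.** *Under Assumption 4, the conclusions of Theorem 1 hold. Conversely, under (3), every $M$-bit one-pass algorithm errs by $c\rho_-/\kappa^2$.*

For small dense changes, the rate $1/\kappa^2$ thus needs $\Omega(p^3)$ bits in one pass, although a covariance matrix has only $O(p^2)$ entries. Theorems 3 and 4 are proved in Appendix C.

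## 4 Discussion

Optimal localization is possible in almost linear time. For sufficiently dense changes, however, it requires either a return to the data or a polynomially larger memory than detection does. In the ranges covered by our lower bounds, storing block sums of a linear sketch is optimal up to logarithmic factors among all ways of compressing the stream.

The results have four limitations. First, the logarithmic factors are not matched. Second, BDC needs $s$, $\kappa$ and $\sigma$, and its spacing condition is stronger than what is needed merely to detect a dense change. Third, the lower bounds for regression and graphical models cover only small jumps. Some restriction is to be expected for graphical models, where buffering raw observations becomes cheaper than buffering matrices once $\kappa^2\gg1/p$. Fourth, the study is theoretical, and the constants have not been tuned for practical use.

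# Appendix

Appendix A contains two information inequalities. Appendix B proves the lower bound for means, and Appendix C treats the other two models. Appendix D analyzes the algorithm and is independent of the rest.

## A Fundamental lemmas

**Lemma A.1 (Contraction).** *There is a universal $c_0\in(0,1/2]$ such that the following holds. Let $\xi\in\{-1,0,1\}^d$ have independent coordinates with $\mathbb P(\xi_i\ne0)\le\varepsilon\le1/2$. Let $G=\beta\xi+E$ and $G'=\beta'\xi+E'$, where $\beta^2\le c_0/\ell$, $\beta'^2\le1$, and $E,E'$ are standard Gaussian vectors independent of each other and of $\xi$. If $W$ is a finite-valued function of $G$ and independent randomness, then*
$$I(\xi;W)\le C\varepsilon\beta^2\big(I(G;W)+1\big),\tag{4}$$
$$I(G';W)\le C\varepsilon^2\beta^2\beta'^2\big(\min\{I(G;W),d\}+1\big).\tag{5}$$

*Proof.* We may assume $\beta>0$.

**Step 1: one coordinate.** Fix a coordinate and drop its index. Let $\pi_-,\pi_0,\pi_+$ be the probabilities of the three values of $\xi$. Let $\varphi$ be the standard normal density and $q$ the density of $G$. Put $f_\pm(g)=\varphi(g\mp\beta)/q(g)-1$. Then $\mathbb Ef_\pm(G)=0$ and $\mathbb P(\xi=\pm1\mid G)=\pi_\pm(1+f_\pm(G))$.

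Let $U$ be conditionally independent of $(\xi,E')$ given $G$, and put $a_\pm=\mathbb E[f_\pm(G)\mid U]$. We claim that
$$\mathbb Ea_\pm^2\le C\beta^2\big(\min\{I(G;U),1\}+1/d\big).\tag{6}$$

Write $f=f_\pm(G)$. Since $q$ is a mixture of $\varphi$ and its shifts by $\pm\beta$, we have $|\log(1+f)|\le2\beta|G|+\beta^2$. Hence
$$|f|\le\beta(2|G|+1)\,e^{2\beta|G|+1}.$$
As $|G|\le|E|+1$, this gives $\mathbb Ef^4\le C\beta^4$. In particular, $\mathbb Ea_\pm^2\le C\beta^2$.

Now split $f=f_1+f_2$, where $f_1=f\,\mathbf 1\{|G|\le1/\beta\}$. By Cauchy–Schwarz, for small enough $c_0$,
$$\mathbb Ef_2^2\le C\beta^2e^{-c/\beta^2}\le C\beta^2/d .$$
Moreover, $\|f_1\|_{\psi_2}\le C\beta$. The Donsker–Varadhan inequality therefore gives, for every real $\lambda$,
$$\lambda\big(\mathbb E[f_1\mid U]-\mathbb Ef_1\big)\le \mathrm{KL}(\mathbb P^{G\mid U}\|\mathbb P^G)+C\lambda^2\beta^2 .$$
Optimizing over $\lambda$ and averaging over $U$ yields $\mathrm{Var}(\mathbb E[f_1\mid U])\le C\beta^2I(G;U)$. Since $\mathbb Ea_\pm^2\le2\mathrm{Var}(\mathbb E[f_1\mid U])+2\mathbb Ef_2^2$, claim (6) follows.

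The conditional probabilities of $\xi=\pm1$ given $U$ are $\pi_\pm(1+a_\pm)$. Bounding relative entropy by the $\chi^2$ divergence and using $\pi_0\ge1/2$,
$$I(\xi;U)\le\mathbb E\Big[\sum_\pm\pi_\pm a_\pm^2+\frac{(\sum_\pm\pi_\pm a_\pm)^2}{\pi_0}\Big]\le2\sum_\pm\pi_\pm\mathbb Ea_\pm^2.\tag{7}$$
The conditional density of $G'$ given $U$ differs from its marginal density by $\sum_\pm\pi_\pm a_\pm(\varphi(\cdot\mp\beta')-\varphi)$. The marginal density is at least $\varphi/2$. Thus
$$I(G';U)\le4(e^{\beta'^2}-1)\sum_\pm\pi_\pm^2\,\mathbb Ea_\pm^2.\tag{8}$$

**Step 2: tensorization.** Put $U_i=(W,G_{<i})$. Given $G_{<i}$, the pair $(\xi_{<i},G'_{<i})$ is independent of $(\xi_i,G_i',W)$. Therefore
$$I(\xi;W)=\sum_iI(\xi_i;W,\xi_{<i})\le\sum_iI(\xi_i;U_i),$$
and in the same way $I(G';W)\le\sum_iI(G_i';U_i)$. Also $\sum_iI(G_i;U_i)=I(G;W)$. Apply Step 1 with $U=U_i$ and sum (6)–(8) over $i$. ∎

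**Lemma A.2 (Sequential Hellinger bound).** *Let $P,Q$ be mutually absolutely continuous laws of a finite-valued sequence $(V_0,\dots,V_T)$, with $P^{V_0}=Q^{V_0}$. Let $H_t^2$ be the squared Hellinger distance between the two conditional laws of $V_t$ given $V_{<t}$. If $\gamma=\mathbb E_Q\sum_{t=1}^TH_t^2$ is below a sufficiently small universal constant, then $\mathrm{TV}(P,Q)\le0.2$.*

*Proof.* Put $R_t=\sqrt{P(V_t\mid V_{<t})/Q(V_t\mid V_{<t})}-1$. Under $Q$ and given the past, $R_t$ has mean $-H_t^2/2$ and second moment $H_t^2$. By orthogonality of martingale differences,
$$\mathbb E_Q\Big|\sum_tR_t\Big|\le\sqrt\gamma+\gamma/2,\qquad\mathbb E_Q\sum_tR_t^2=\gamma .$$
When $\sum_t R_t^2\le1/4$, we have
$$\frac{dP}{dQ}=\prod_t(1+R_t)^2\ge\exp\Big(2\sum_t R_t-2\sum_t R_t^2\Big).$$
For small $\gamma$, Markov's inequality gives $Q(dP/dQ\ge0.9)\ge0.9$. Hence $\mathrm{TV}(P,Q)=\mathbb E_Q(1-dP/dQ)_+\le0.2$. ∎

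## B Mean model

We prove a stronger statement, in which the estimator is told the jump vector after a short window has passed.

**Proposition B.1.** *Let $0<\kappa^2\le\min\{1,c_0s/(8\ell)\}$. There are an integer $T\le(s+d/M)/\kappa^2$ and a prior on pairs $(\theta,\eta)$, supported on*
$$\|\theta\|_0\le s,\qquad\kappa\le\|\theta\|_2\le3\kappa,\qquad\eta\in\{0,\dots,T\},$$
*with the following property. Given $(\theta,\eta)$, let $X_t\sim N(\theta\mathbf 1\{t>\eta\},I_d)$ be independent for $1\le t\le T$. For every $M$-bit one-pass algorithm run on these vectors, and every estimator $\hat\eta=\hat\eta(S_T,\theta,\omega)$,*
$$\mathbb P\big(|\hat\eta-\eta|\ge c\rho_-/\kappa^2\big)\ge0.3 .$$
*The initial state may depend on $\omega$.*

*Proof.* Our priors will not depend on the algorithm. We may therefore condition on $\omega$ and assume that the algorithm is deterministic. We repeatedly use the two-point bound: if $\eta$ takes two values at distance $g$ with equal probability, then an error of at least $g/2$ occurs with probability at least $(1-\mathrm{TV})/2$. Here $\mathrm{TV}$ is the distance between the two laws of $(\theta,S_T)$.

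Let $\xi$ have i.i.d. symmetric coordinates in $\{-1,0,1\}$, and set
$$\varepsilon=\mathbb P(\xi_i\ne0)=\frac s{4d},\qquad a^2=\frac{8\kappa^2}{s}\le\frac{c_0}\ell,\qquad\theta=a\xi .$$
Thus $\varepsilon a^2=2\kappa^2/d$. On the event $\mathcal A=\{s/8\le\|\xi\|_0\le s\}$, the vector $\theta$ satisfies the required constraints. Chebyshev's inequality gives $\mathbb P(\mathcal A)\ge1-16/s$. Also $\mathbb P(\|\xi\|_0=s)\ge4^{-s}e^{-s/2}$, so $\mathbb P(\mathcal A)\ge c$ for every $s$.

For one observation $X=a\xi+E$, with $E$ standard Gaussian, computing the $\chi^2$ divergence of each coordinate gives
$$\mathrm{KL}\big(\mathbb P^X\|N(0,I_d)\big)\le d\varepsilon^2(\cosh (a^2)-1)\le4\kappa^4/d.\tag{9}$$

We treat the three terms of $\rho_-$ in turn. If a term is at most a constant times an earlier one, the earlier bound covers it.

### B.1 The term $1$

Take $\theta=\kappa e_1$ and $T=\lfloor\kappa^{-2}\rfloor\ge1/(2\kappa^2)$, and let $\eta$ be uniform on $\{0,T\}$. Even the full data have laws at distance at most $\mathrm{TV}(N(0,1),N(1,1))<0.4$. The two-point bound applies.

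### B.2 The term $d/M$

Let $c_2$ be a small constant. We may assume $d/M\ge1/c_2$. Take $T=\lfloor c_2d/(M\kappa^2)\rfloor$, let $\eta$ be uniform on $\{0,T\}$, and condition $\xi$ on $\mathcal A$. Let $P$ and $Q$ be the laws of $(\xi,S_1,\dots,S_T)$ when $\eta=0$ and $\eta=T$, respectively.

Fix a time $t$ and a state $z$. Let $p_\xi$ and $p_0$ be the laws of $f_t(z,X)$ for $X\sim N(a\xi,I_d)$ and $X\sim N(0,I_d)$. Under the unconditioned prior, put $\bar p=\mathbb Ep_\xi$. By (4) and (9),
$$\mathbb EH^2(p_\xi,p_0)\le2\,\mathbb E\,\mathrm{KL}(p_\xi\|\bar p)+2\,\mathrm{KL}(\bar p\|p_0)\le C\kappa^2M/d .$$
Conditioning on $\mathcal A$ multiplies this bound by at most $1/\mathbb P(\mathcal A)\le C$.

Under $Q$, the state $S_{t-1}$ is independent of $\xi$. Hence the quantity $\gamma$ in Lemma A.2 is at most $CT\kappa^2M/d\le Cc_2$. For small $c_2$ we obtain $\mathrm{TV}(P,Q)\le0.2$. So the error is at least $T/2\ge c_2d/(4M\kappa^2)$ with probability at least $0.4$.

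### B.3 The main term

Within this subsection, put
$$\tau_-=\min\Big\{\frac s\ell,\frac d{\sqrt{M\wedge d}}\Big\},\qquad r=\sqrt{\frac{d\tau_-}M}.$$
Let $c_3\le1/40$ be a small constant. We may assume $r\ge c_3^{-1}\max\{1,d/M\}$. Then $\tau_-=r^2M/d\ge r/c_3\ge1600$. In particular $s\ge1600$, so $\mathbb P(\mathcal A)\ge0.99$. Set
$$b=\lfloor c_3r/\kappa^2\rfloor,\qquad J=\lfloor\tau_-/r\rfloor,\qquad T=Jb .$$
Each floor is at least half its argument, and $T\le c_3\tau_-/\kappa^2\le s/\kappa^2$. Using also $r\le\tau_-\le d$, we get
$$a^2T\le\frac{8c_3}\ell,\qquad\varepsilon a^2T\le\frac{2c_3}{\sqrt{M\wedge d}},\qquad\varepsilon a^2b\Big(\frac MJ+1\Big)\le6c_3.\tag{10}$$

Let $B_j=(X_{(j-1)b+1},\dots,X_{jb})$ and $W=S_T$. For $0\le j\le J$, let $P_j$ be the joint law of $\xi$ and the data when $\xi$ has the unconditioned prior and $\eta=jb$. Under $P_0$ every observation carries the signal, and under $P_J$ none does. Write $I_0$ for mutual information under $P_0$.

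Any $t\le T$ signal-carrying observations are equivalent to their normalized sum $a\sqrt t\,\xi+E$ together with independent Gaussian residuals. By (10), if $8c_3\le c_0$, Lemma A.1 therefore applies to such groups of observations, with $\beta^2=a^2t$.

**Step 1: the state does not reveal whether the change has already occurred.** We show that, for every $j$,
$$\mathrm{TV}\big(P_0^{W,B_{>j}},P_j^{W,B_{>j}}\big)\le C\sqrt{c_3}.\tag{11}$$

Put $\delta_t=\mathrm{KL}(P_0^{S_t}\|P_J^{S_t})$, so that $\delta_0=0$. Under $P_J$, the variables $S_{t-1}$ and $X_t$ are independent. Data processing, followed by (5) and (9), gives
$$\begin{aligned}\delta_t&\le\delta_{t-1}+I_0(S_{t-1};X_t)+\mathrm{KL}\big(P_0^{X_t}\|N(0,I_d)\big)\\&\le\delta_{t-1}+C\varepsilon^2a^4T(M\wedge d)+2\kappa^2\varepsilon a^2 .\end{aligned}$$
Summing over $t$ and using (10), we find $\delta_t\le Cc_3$ for all $t\le T$. A second application of (5) gives
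$$I_0(S_{jb};B_{>j})\le C(\varepsilon a^2T)^2(M\wedge d)\le Cc_3 .$$

Under $P_j$, the state $S_{jb}$ has law $P_J^{S_{jb}}$ and is independent of $B_{>j}$, which has the same law as under $P_0$. Hence
$$\mathrm{KL}\big(P_0^{S_{jb},B_{>j}}\|P_j^{S_{jb},B_{>j}}\big)=I_0(S_{jb};B_{>j})+\delta_{jb}\le Cc_3 .$$
Since $W$ is a function of $(S_{jb},B_{>j})$, Pinsker's inequality proves (11).

**Step 2: resampling the jump.** Let $\Pi_j(\cdot\mid B_{>j})$ be the conditional law of $\xi$ given $B_{>j}$ under $P_0$. Define a law $\tilde P_j$ of $(\xi,W,B_{>j})$ as follows. First draw $(W,B_{>j})$ from $P_0$. Then draw a fresh $\xi$ from $\Pi_j(\cdot\mid B_{>j})$.

Under $P_j$, the first $j$ blocks are pure noise. So the conditional law of $\xi$ given $(W,B_{>j})$ is again $\Pi_j(\cdot\mid B_{>j})$. Thus $P_j$ and $\tilde P_j$ arise by applying the same kernel to the two laws in (11), and
$$\mathrm{TV}\big(P_j^{\xi,W},\tilde P_j^{\xi,W}\big)\le C\sqrt{c_3}.\tag{12}$$

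**Step 3: neighboring resampled laws are close on average.** Fix $1\le j\le J$. The law $\tilde P_{j-1}$ has three properties:

- $(W,B_{\ge j})$ is distributed as under $P_0$;
- $(\xi,B_{\ge j})$ is distributed as under $P_0$;
- $\xi$ and $W$ are independent given $B_{\ge j}$.

By the first two, $\tilde P_j$ has the same $(W,B_{>j})$ and $(\xi,B_{>j})$ marginals as $\tilde P_{j-1}$. It makes $\xi$ and $W$ independent given $B_{>j}$. Consequently,
$$k_j:=\mathrm{KL}\big(\tilde P_{j-1}^{\xi,W,B_{>j}}\,\|\,\tilde P_j\big)=I_{\tilde P_{j-1}}(\xi;W\mid B_{>j}).$$

Now work under $\tilde P_{j-1}$ and condition on $B_{>j}$. The coordinates of $\xi$ remain independent. Given also $\xi$, the block $B_j$ consists of independent $N(a\xi,I_d)$ vectors. By the third property, $W$ is a randomized function of $B_j$. We can therefore apply (4) once we bound the conditional probability that $\xi_i\ne0$.

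Let $V=\beta\xi+E$ be the normalized sum of $B_{>j}$, where $\beta^2=a^2(J-j)b\le8c_3/\ell$. The conditional odds of $\xi_i\ne0$ are
$$\frac\varepsilon{1-\varepsilon}\,e^{-\beta^2/2}\cosh(\beta V_i).$$
For $j=J$, read this formula with $\beta=0$. If $\beta\|V\|_\infty\le1$, each conditional probability is at most $\min\{3\varepsilon,1/2\}$, because $\varepsilon\le1/4$.

The event $\beta\|V\|_\infty>1$ has probability at most $2d\,e^{-\ell/(64c_3)}$. On it, we bound the conditional information by $d\log3$. For small $c_3$, this contributes at most $c_3$ to $k_j$. By (4) and the first property,
$$k_j\le C\varepsilon a^2b\,\big(I_0(B_j;W\mid B_{>j})+1\big)+c_3 .$$

All the informations on the right are computed under the single law $P_0$. The chain rule therefore gives
$$\sum_{j=1}^JI_0(B_j;W\mid B_{>j})=I_0(B_1,\dots,B_J;W)\le M\log2 .$$
By (10), $J^{-1}\sum_jk_j\le Cc_3$.

**Step 4: conclusion.** Combining Step 3 with Pinsker's inequality, Jensen's inequality and (12), we get, for small $c_3$,
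$$\frac1J\sum_{j=1}^J\mathrm{TV}\big(P_{j-1}^{\xi,W},P_j^{\xi,W}\big)\le C\sqrt{c_3}\le0.2 .$$
Draw $j$ uniformly from $\{1,\dots,J\}$, and then $\eta$ uniformly from $\{(j-1)b,jb\}$. By the two-point bound, the error is at least $b/2\ge c_3r/(4\kappa^2)$ with probability at least $0.4$. After conditioning the prior on $\mathcal A$, this probability is still at least $0.39$. ∎

*Proof of Theorem 2.* Assumption 1 holds for $Y_t=Z_t$, with $\sigma$ replaced by $C\sigma$. This gives the upper bounds.

For the converse, rescale to $\sigma=1$ and note that $T\le\Delta$. Place the window of Proposition B.1 at times $(\Delta,\Delta+T]$. Use mean $0$ before the window and mean $\theta$ after it. Since $n\ge3\Delta$, both segments have length at least $\Delta$.

The observations before the window can be generated from the seed. Those after it can be generated from the seed and $\theta$. So any $M$-bit algorithm for the whole sequence yields an estimator of the kind covered by Proposition B.1, defined arbitrarily when $\hat K\ne1$. Some pair $(\theta,\eta)$ in the support of the prior then has failure probability at least $0.3$. ∎

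## C Linear model and Gaussian graphical model

*Proof of Theorems 3 and 4.*

**Upper bounds.** In the linear model, take $Y_t=y_tx_t$, which has mean $\Sigma\beta_t$. For a unit vector $u$, the variable $\langle u,Y_t\rangle$ is a product of two centered Gaussians of bounded variance. Its centered $\psi_1$ norm is therefore at most $C$. If $\delta$ is a jump of $\beta_t$, then $\delta$ is $s$-sparse, and
$$\|\Sigma\delta\|_{(s)}\ge\langle\delta,\Sigma\delta\rangle/\|\delta\|_2\ge\kappa/2 .$$

In the graphical model, identify symmetric matrices isometrically with $\mathbb R^d$ by listing their upper-triangular entries and multiplying the off-diagonal ones by $\sqrt2$. Take $Y_t=Z_tZ_t^\top$. For symmetric $U$ with $\|U\|_F=1$, the variable $\langle U,Y_t-\mathbb EY_t\rangle$ has the form $\sum_i\lambda_i(g_i^2-1)$, with independent standard Gaussians $g_i$ and $\sum_i\lambda_i^2\le4$. Its $\psi_1$ norm is thus at most $C$.

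Let $D=\Omega-\Omega'$ be the difference of consecutive precision matrices, with inverses $\Sigma$ and $\Sigma'$. Then $\Sigma'-\Sigma=\Sigma D\Sigma'$, and
$$\|\Sigma'-\Sigma\|_{(s)}\ge\frac{\mathrm{tr}(D\Sigma D\Sigma')}{\|D\|_F}=\frac{\|\Sigma^{1/2}D\Sigma'^{1/2}\|_F^2}{\|D\|_F}\ge\frac\kappa4 .$$
In both models, Assumption 1 holds after changing $\kappa$ and $\sigma$ by constant factors.

**Lower bounds.** We turn each observation of a mean model into $h$ observations of the target model.

Put $(q,q')=(p,1)$ for regression and $q=q'=\lfloor p/2\rfloor$ for the graphical model. Let $d_0=qq'$ and $s_0=s\wedge d_0$. Then $d/6\le d_0\le d$ and $s_0\ge s/6$. So the value of $\rho_-$ for $(d_0,s_0)$ is at least a constant times its value for $(d,s)$. Set
$$h=\Big\lfloor\frac{c_0}{72\,\ell\kappa^2}\Big\rfloor,\qquad\kappa_0=3\sqrt h\,\kappa .$$
By choosing the constant in (3) small, we can make $h/d$ exceed any given constant. Also $c_0/(16\ell)\le\kappa_0^2\le c_0/(8\ell)$.

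Apply Proposition B.1 with $(d_0,s_0,\kappa_0)$. Its window length satisfies
$$T\le Cd\ell,\qquad Th\le\frac{s+d/M}{9\kappa^2}\le\Delta .$$
View $\theta$ and $X_t$ as $q\times q'$ matrices, and put $\Gamma=\theta/(3\sqrt h)$. Then $\Gamma$ is $s$-sparse and $\kappa\le\|\Gamma\|_F\le3\kappa$.

On receiving $X_t$, draw fresh standard Gaussian matrices $A\in\mathbb R^{h\times q}$ and $E\in\mathbb R^{h\times q'}$ from the seed. Form
$$R=\frac{AX_t}{3\sqrt h}+\Big(I_h-\frac{AA^\top}{9h}\Big)_+^{1/2}E,$$
and feed the $h$ rows of $(A,R)$ to the given algorithm. Together, these $h$ updates are one update of an $M$-bit algorithm for the mean model.

If $\|A\|_{\rm op}\le3\sqrt h$, then given $A$, the matrix $R$ equals $A\Gamma\,\mathbf 1\{t>\eta\}$ plus a standard Gaussian matrix. We have $\mathbb P(\|A\|_{\rm op}>\sqrt h+\sqrt q+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001), and $q\le h$. So, for each $(\theta,\eta)$, the simulated rows are within total variation $Te^{-h/2}\le0.01$ of independent rows $(x,y)$ with
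$$x\sim N(0,I_q),\qquad y\mid x\sim N\big(\Gamma^\top x\,\mathbf 1\{t>\eta\},I_{q'}\big).\tag{13}$$
For regression, (13) is an instance of Assumption 3 in which the coefficients change from $0$ to $\Gamma$.

For the graphical model, let the precision matrix change from the identity to
$$\begin{pmatrix}I_q&-\Gamma\\-\Gamma^\top&I_q\end{pmatrix}.$$
If $p$ is odd, append an independent standard normal coordinate. This change satisfies Assumption 4. After it, the law of $y$ given $x$ is as in (13), while $x\sim N(0,(I_q-\Gamma\Gamma^\top)^{-1})$.

Let $\lambda_i\le1/2$ be the eigenvalues of $\Gamma\Gamma^\top$. The relative entropy of (13) with respect to this law is, per row,
$$\tfrac12\sum_i\big(-\lambda_i-\log(1-\lambda_i)\big)\le\|\Gamma\|_F^4\le81\kappa^4 .$$
Over the window, the total is at most $81Th\kappa^4\le18d\kappa^2$. By (3) and Pinsker's inequality, this adds at most $0.01$ in total variation.

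Finally, generate the observations outside the window exactly from the target model, as in the proof of Theorem 2. With probability at least $0.3-0.02>1/4$, either $\hat K\ne1$ or the error is at least $h\cdot c\rho_-/\kappa_0^2=c\rho_-/(9\kappa^2)$. ∎

## D Analysis of the algorithm

Take $\sigma=1$. We first prove the following statement for every $r\in[1,\sqrt\tau]$.

**Proposition D.1.** *Under Assumption 1, if $\Delta\ge5N$, then Algorithm 1 has accuracy $Cr/\kappa^2$, with $\mathbb P(\mathcal E)\ge1-1/n$.*

From (2),
$$w\ge C_1L\tau/\kappa^2,\qquad \max\{5w,\ Lb,\ C_1Ls/\kappa^2\}\le N\le40\,C_1Ls/\kappa^2.\tag{14}$$

Given the data, the rounding errors are independent, centered and bounded by $1$. Rounding thus preserves the means and changes the $\psi_1$ bound by a constant factor. From now on, $Y_t$ denotes the rounded vector.

By Bernstein's inequality, there is a universal $C_0$ such that, for any index set $A$ with $|A|\ge L$ and any unit vector $u$ independent of $(Y_t)_{t\in A}$,
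$$\mathbb P\Big(|\langle u,\bar Y_A-\mathbb E\bar Y_A\rangle|>C_0\sqrt{L/|A|}\Big)\le e^{-10L}.\tag{15}$$
Fix $C_1=(64C_0)^2$, with $C_0\ge1$.

Let $\mathcal E$ be the event that all entries of all $Y_t$ are at most $e^L+CL$ in absolute value, and that the bound in (15) holds in every instance used below. These instances are the coordinate directions for all cells and epochs, at most six further instances per cell, and six per change point. A union bound gives $\mathbb P(\mathcal E)\ge1-1/n$. On $\mathcal E$, all stored sums fit in $O(L)$ bits.

### D.1 The divide step

At a test time, let $e=D-\mathbb ED$ and $e'=D'-\mathbb ED'$. These vectors are independent. Put $\nu=2C_0\sqrt{L/w}\le\kappa/(8\sqrt\tau)$. Suppose that $\mathbb ED=\mathbb ED'=\theta$. On $\mathcal E$,
$$\|e\|_\infty,\|e'\|_\infty\le\nu,\qquad|\langle\theta,e\rangle|,|\langle\theta,e'\rangle|\le\nu\|\theta\|_2,\qquad|\langle e,e'\rangle|\le\nu\|e'\|_2\le\nu^2\sqrt d .$$

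If $\theta=0$, these bounds rule out an alarm. If $\|\theta\|_{(s)}\ge\kappa$, they force one. Indeed, for $s\le\sqrt d$ we have $\|D\|_\infty\ge\kappa/\sqrt s-\nu\ge 7\kappa/(8\sqrt s)$. For $s>\sqrt d$,
$$\langle D,D'\rangle\ge\|\theta\|_2^2-\kappa\|\theta\|_2/4-\kappa^2/64>\kappa^2/2 .$$

Consider a change point $\eta$ and put $i_0=\lfloor\eta/w\rfloor+1$. At the end of cell $i_0+2$, both $\mathbb ED$ and $\mathbb ED'$ equal the jump. Hence, if monitoring is active, the alarm for $\eta$ occurs at some $i\in\{i_0,i_0+1,i_0+2\}$.

For each of these values of $i$, the point $\eta$ is at distance at least $w$ from both ends of $\mathcal I$, and the epochs $A_1,\dots,A_4$ lie in $(\eta-4N,\eta+4N]$. Since $\Delta\ge5N$, the epochs $A_1,A_2$ lie in the segment before $\eta$, and $A_3,A_4$ lie in the segment after it. When monitoring resumes, the five most recent cells are all after $\eta$, and the next change has not yet occurred. By induction, on $\mathcal E$ there is exactly one alarm per change point and no other alarm. Thus $\hat K=K$.

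### D.2 The conquer step

Fix a change point $\eta$ with jump $\theta$, and fix one of the three possible values of $i$. We analyze Algorithm 2 for this deterministic $i$ and take a union bound over $i$ at the end. The sets $\mathcal I,A_1,\dots,A_4$ are now fixed and disjoint.

**Step 1: direction and levels.** Write $\bar Y_{A_3}-\bar Y_{A_2}=\theta+e$. By (14) and (15), $\|e\|_\infty\le\kappa/(8\sqrt s)$. Hence
$$\langle u,\theta\rangle=\|\theta+e\|_{(s)}-\langle u,e\rangle\ge\|\theta\|_{(s)}-2\sqrt s\,\|e\|_\infty\ge3\kappa/4 .$$
The vector $u$ is independent of the data in $A_1$ and $A_4$. So (15) shows that $\hat m_-$ and $\hat m_+$ are within $C_0/\sqrt b\le\kappa/64$ of $\langle u,m_\eta\rangle$ and $\langle u,m_{\eta+1}\rangle$, respectively. In particular, $\hat m_+-\hat m_-\ge\kappa/2$.

These conclusions hold on $\mathcal E$ and involve only the four epochs. Condition on epoch data for which they hold. For $t\in\mathcal I$, we can then write
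$$v_t=\mathbf 1\{t>\eta\}+\alpha_t+\zeta_t,\qquad|\alpha_t|\le\frac{2C_0}{\kappa\sqrt b}\le\frac1{32},$$
where the $\zeta_t$ are independent and centered, with $\|\zeta_t\|_{\psi_1}\le C/\kappa$.

**Step 2: finding the block.** Since $\kappa\le1$, for $\lambda=c\kappa^2$ we have $\mathbb Ee^{\pm\lambda\zeta_t}\le e^{\lambda/32}$. Apply the maximal inequality for nonnegative supermartingales on each side of $\eta$ and for each sign. For any $y>0$, with probability at least $1-4e^{-c\kappa^2y}$, every partial sum of the $\zeta_j$ between $\eta$ and a point $t\in\mathcal I$ is at most $(|t-\eta|+y)/32$ in absolute value. On this event,
$$\Big|F(t)-F(\eta)-\frac{|t-\eta|}2\Big|\le\frac{|t-\eta|}{16}+\frac y{32}\qquad\text{for all }t\in\mathcal I.\tag{16}$$
Some interior block boundary is within $b/2$ of $\eta$. Comparing it with $\hat t$ gives
$$|\hat t-\eta|\le(9b+2y)/14 .$$

**Step 3: interpolation.** Let $x\ge1$ and take $y=\max\{b,Cx/\kappa^2\}$. If $y>b$, the output is within $b+|\hat t-\eta|\le2y=2Cx/\kappa^2$ of $\eta$.

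If $y=b$, then $|\hat t-\eta|<b$. So exactly $\hat t+b-\eta$ of the times in $(\hat t-b,\hat t+b]$ come after $\eta$. Before the final rounding, the error is therefore
$$\Big|\sum_{\hat t-b<j\le\hat t+b}(\alpha_j+\zeta_j)\Big| .$$
The $\alpha_j$ contribute at most $4C_0\sqrt b/\kappa$. The two blocks in this sum are among at most three blocks determined by $\eta$. By Bernstein's inequality, with probability at least $1-e^{-x}/6$, the sum of the $\zeta_j$ over each of these blocks is at most $C(\sqrt{bx}+x)/\kappa$ in absolute value.

Since $\sqrt b\le Cr/\kappa$ and $\kappa\le1$, the error in both cases is at most $Crx/\kappa^2$. For a large enough constant in $y$, the total failure probability is at most $e^{-x}/3$. A union bound over the three values of $i$ proves Proposition D.1. ∎

### D.3 Proof of Theorem 1

**Part (a).** For $M\ge d$, we have $\rho^2=\max\{1,d\tau/M\}\le\tau$. Apply Proposition D.1 with $r=\rho$. The spacing condition follows from (14), and the memory is $O(d\tau L^2/\rho^2)=O(ML^2)$. Each observation costs $O(d)$ operations. Each cell and each alarm costs $O(Jd)\le O(wd)$ more, so the total is $O(nd)$.

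**Part (c).** In the first pass, run BDC with $r=\sqrt\tau$, which takes $O(dL^2)$ bits. For each alarm, retain $\mathcal I$, the unnormalized integer version of $u$, and its inner products with the sums over $A_1$ and $A_4$. This takes $O(sL)$ bits per change point.

In the second pass, minimize $F(t)$ over all $t\in\mathcal I$ by keeping a running sum and a running minimum. By (16) with $y=Cx/\kappa^2$, the minimizer is within $y/14$ of $\eta$. The probability bound follows as in Appendix D.2.

**Part (b).** We combine signed hashing (Charikar, Chen and Farach-Colton, 2002) with subsampling at geometric rates (Indyk and Woodruff, 2005).

Let $\mathcal G$ be the set of powers of two in $[1,d/M]$. An *elementary sketch* of width $g\in\mathcal G$ selects $M$ disjoint groups of $g$ coordinates uniformly at random. For each group, it outputs the sum of those coordinates with independent random signs, divided by $\sqrt g$. Its rows are orthonormal.

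Stack $R=\lceil CL\rceil$ independent elementary sketches of each width, and divide by $\sqrt{R|\mathcal G|}$. The resulting matrix $\Phi$ is determined by the seed. It has operator norm at most $1$ and $d'\le CML^2$ rows. Put $s'=\lceil sM/d\rceil$. We claim that, if $\|\theta\|_{(s)}\ge\kappa$, then with probability at least $1-n^{-2}$,
$$\|\Phi\theta\|_{(s')}^2\ge\kappa'^2:=\frac{c\,\kappa^2M}{dL^3}.\tag{17}$$

Since $\sum_{j\le s}1/j\le\ell$, there is a $j\le s$ such that $j$ coordinates of $\theta$ have square at least $\kappa^2/(j\ell)$. Call them heavy. Let $g$ be the largest element of $\mathcal G$ not exceeding $\max\{1,d/(jM)\}$.

The number $X$ of heavy coordinates selected by an elementary sketch of width $g$ is hypergeometric. Its mean is $\lambda=jMg/d\ge1/2$, and its variance is at most $\lambda$. The Paley–Zygmund inequality gives $\mathbb P(X\ge\lambda/2)\ge1/12$. On this event there are two cases.

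- If $g=1$, then some $\lceil\lambda/2\rceil\le s'$ outputs have total square at least $\kappa^2M/(2d\ell)$.
- If $g>1$, then $g\le d/(jM)$ and some group contains a heavy coordinate. By symmetry of its sign, with probability at least $1/2$ that group's output has square at least $\kappa^2/(j\ell g)\ge\kappa^2M/(d\ell)$.

So each repetition succeeds with probability at least $1/24$, and all $R$ fail with probability at most $n^{-2}$. Since $\ell R|\mathcal G|\le CL^3$, claim (17) follows.

With probability at least $1-1/n$, (17) holds for every jump. Given such a $\Phi$, the vectors $\Phi Y_t$, formed from the unrounded features, satisfy Assumption 1 with $(d',s',\kappa')$ and with $L$ replaced by $CL$. Apply Proposition D.1 to them with $r^2=\min\{s',\sqrt{d'}\}$.

The required spacing is $\Delta\kappa'^2\ge Cs'L$, which follows from $\Delta\kappa^2\ge C(s+d/M)L^4$. The memory is $O(d'L^2)=O(ML^4)$, and the amortized cost per observation is $O(dL+d')=O(dL^2)$. Finally, $r^2\le CL\,(1+\min\{sM/d,\sqrt M\})$. The accuracy is therefore
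$$\frac{Cr}{\kappa'^2}\le\frac{CL^{7/2}}{\kappa^2}\left(\frac dM+\sqrt{\frac dM\min\Big\{s,\frac d{\sqrt M}\Big\}}\right)\le\frac{CL^4\rho}{\kappa^2}.\qquad∎$$
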